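\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Wone}{\mathbb{W}_1}
\DeclareMathOperator{\dv}{div}

\title[Training semi-autonomous NODEs]{Learning Smooth Dynamics with Semi-Autonomous Neural ODEs in Polynomially Many Regularized Gradient Steps}
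\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Semi-autonomous neural ODEs (SA-NODEs) are fitted to a dynamical system by minimizing a non-convex trajectory misfit. We prove that gradient descent makes this misfit arbitrarily small, without assuming that the initial loss is small or that the horizon is short. The network is wide, has random inner weights, and uses a smooth activation such as the sigmoid. The misfit is supplemented with a Sobolev and Jacobian penalty whose coefficient decreases geometrically. For a smooth vector field, observed accurately and densely in time, a mean-square test error $\eps$ is reached with a width, a data size and a number of steps that are polynomial in $1/\eps$. The degree depends on the system and on the horizon. The same holds for the transport equation, in a negative Sobolev norm, when the data are unlabelled snapshots. For Lipschitz fields and labelled data, the training error tends to zero without a rate. The proofs rest on an explicit descent direction, which delays the model and lets the true flow make up the lost time.
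\end{abstract}

\maketitle

\section{Introduction}

\subsection{Neural ODEs and their training}
A neural ordinary differential equation (NODE) is an ODE whose right-hand side is a neural network \cite{chen}. Li, Liu, Liverani and Zuazua \cite{LLLZ} introduced the \emph{semi-autonomous} variant (SA-NODE)
\begin{equation}\label{eq:sanode}
\dot\x=f_\Theta(\x,t):=\sum_{i=1}^P W_i\circ\boldsymbol\sigma(A_i^1\x+A_i^2t+B_i),\qquad \x(0)=z_0\in\R^d,
\end{equation}
in which the weights $\Theta=(W_i,A^1_i,A^2_i,B_i)_{i\le P}$ are constant and time is an input of the network. They showed that, for suitable weights, \eqref{eq:sanode} follows the trajectories of any Lipschitz system
\begin{equation}\label{eq:ode}
\dot\z=f(\z,t),\qquad \z(0)=z_0,
\end{equation}
on a given interval $[0,T]$. The error is $O(P^{-1/2})$ when $f$ is regular enough, and the same rate holds for the associated transport equation.

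These results say that good weights exist. In applications $f$ is unknown, and the weights are computed from the positions of $N$ sensors at $M$ times, by gradient descent on
\begin{equation}\label{eq:introloss}
\frac1{NM}\sum_{j=1}^N\sum_{l=1}^M|\x_j(t_l)-\z_j(t_l)|^2+\lambda\, g(\Theta).
\end{equation}
Here the regularizer $g$ is left to the user \cite[Sec.~4]{LLLZ}. The weights enter \eqref{eq:introloss} through a nonlinear flow, so the problem is non-convex at every width, even if the inner weights are frozen. Moreover, the usual estimates on its gradient deteriorate exponentially with the Lipschitz constant of the model, which can grow during training. The success of training is observed numerically in \cite{LLLZ}, and it is a hypothesis in later guarantees for trained SA-NODEs \cite{LM}. The purpose of this paper is to prove it, for a suitable regularizer.

\subsection{Main results}
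We run gradient descent on all the weights, with one constant step size, and we decrease $\lambda$ geometrically. The regularizer is a Sobolev norm of $f_\Theta$ plus a penalty on the Jacobian of its flow. Throughout, the activation is smooth (for instance sigmoid, $\tanh$ or softplus), the network is wide with random inner weights, the observation times are dense, and the observation errors are small. The horizon is arbitrary and the initial loss need not be small.

\begin{enumerate}
\item If $f$ is continuous, and Lipschitz in space, then the misfit in \eqref{eq:introloss} can be brought below any tolerance (Theorem~\ref{th:qual}).

\item If $f$ is smooth, the convergence has a polynomial rate and extends to unseen initial states (Theorem~\ref{th:rate}). For sensors drawn from a compactly supported law $\rho_0$, the trained model satisfies
\[
\frac1T\int_0^T\!\!\int|\x_{z_0}(t)-\z_{z_0}(t)|^2\,d\rho_0(z_0)\,dt\le\eps
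\]
with high probability, while $P$, $N$, $M$ and the number of steps are polynomial in $1/\eps$ (Corollary~\ref{cor:poly}). The degree depends on the system, the dimension and the horizon.

\item For smooth $f$, the neural transport equation can be trained with the same kind of complexity from \emph{unlabelled} snapshots, which do not say which particle went where (Theorem~\ref{th:trans}). The error is then measured in a negative Sobolev norm.
\end{enumerate}

The time input is needed even when the true system is autonomous: the statements fail if $A_i^2$ is frozen at zero (Remark~\ref{rem:auto}).

\subsection{Methodology}
The proofs combine three ideas.

\emph{A descent direction.} Let $v$ be the current model. We delay its trajectories by a small multiple of a function $\eta(t)\ge0$, and we let the true flow carry them over the lost time. To first order, this changes $v$ in the direction
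\begin{equation}\label{eq:introh}
h=\partial_t(\eta u)+\eta\,(D_xu\,f-D_xf\,u),\qquad u=f-v.
\end{equation}
The new error at time $t$ is an earlier error, propagated by the \emph{true} dynamics. If $\eta$ decays faster than the true dynamics can amplify errors, the misfit decreases at a fixed relative rate, apart from a thin initial layer. The Lipschitz constant of the model plays no role in this rate. The direction $h$ is used only in the analysis.

\emph{Annealing.} The operator in \eqref{eq:introh} is a linear transport operator. An energy estimate shows that the regularizer grows along $h$ at a bounded relative rate. Hence, wherever the gradient is small, the penalty accounts for a fixed fraction of the objective. Lowering $\lambda$ by a fixed factor then lowers the objective by a fixed factor.

\emph{Polynomial bounds.} Along $h$, the Jacobian of the flow satisfies the same differential inequality as the misfit. It can therefore be penalized without harming the previous step. This penalty replaces all Gr\"onwall factors of the model by polynomial ones, so polynomially many neurons and polynomially small steps suffice.

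\subsection{Related works}
The theory of SA-NODEs covers approximation \cite{LLLZ}, interpolation and generalization of constructed controls \cite{ALZ}, and long horizons \cite{LM}. These works do not prove that training reaches a small loss.

Convergence of training has mainly been studied for NODEs with labels at the final time. In \cite{Lu,Ding}, the limit of the mean-field gradient flow is optimal provided that the flow converges. Isobe \cite{Isobe} proves convergence to a critical point. The closest results are those of Barboni, Peyr\'e and Vialard \cite{BPV1,BPV2}. They establish local Polyak--\L ojasiewicz inequalities, whose constants degenerate as the parameters grow, and they deduce convergence to a global minimizer when the initial loss is small enough. Smallness is avoided in \cite{JSS,COT} by a regularization that dominates the non-convexity, so the limit minimizes a strongly regularized objective. In \cite{Marion,Gao}, zero loss is reached after lifting the data to a high-dimensional hidden state, which \eqref{eq:sanode} does not have. For losses along trajectories, Hardt, Ma and Recht \cite{HMR} obtain polynomial guarantees for a class of linear systems. One can also bypass the flow by regressing on velocities \cite{FM,flowmatch}, which is a different optimization problem. To our knowledge, no earlier result gives a polynomial guarantee for descent on a trajectory or snapshot misfit with a general smooth nonlinear target. Our argument uses observations throughout $[0,T]$, and it does not apply to final-time labels.

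Several ingredients are classical. Variations of the form $\partial_tw+[v,w]$ come from Euler--Poincar\'e theory \cite{HoMR}. Time rescaling is used in \cite{EGPZ} to study global minimizers of NODE training. Exploiting monotonicity in a parameter is in the spirit of Struwe's trick \cite{Struwe}, and the symmetric use of mollifiers goes back to Friedrichs \cite{Fried}. The integral representation in Lemma~\ref{lm:features} is that of Irie and Miyake \cite{IM}. Penalties on the Jacobian of the vector field are used in practice \cite{Finlay}.

\subsection{Outline of the paper}
Section~\ref{sec:main} describes the training procedure and states the results. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:concl} lists some open questions.

\section{Main results}\label{sec:main}

\subsection{Notations}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\circ$ for the componentwise product, and $\Wone$ for the Wasserstein-1 distance. Points of space-time are $y=(x,t)\in\R^n$, where $n=d+1$. We set $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\hat h(\xi)=\int h(y)e^{-i\xi\cdot y}dy$, and we fix
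\[
k=d+5,\qquad r=d+3,\qquad p=5(2k+1).
\]
The spaces $H^{\pm r}(\R^d)$ carry the norms $\|(1-\Delta)^{\pm r/2}\cdot\|_{L^2}$. Since $r>d/2+2$, the map $x\mapsto\delta_x\in H^{-r}$ is of class $C^2$, and it is bounded together with its first two derivatives.

The activation $\sigma$ is smooth, and \emph{$\sigma''$ is a nonzero Schwartz function}. This holds for the sigmoid, $\tanh$, softplus, GELU and SiLU. The symbol $\boldsymbol\sigma$ denotes its componentwise action. We call a field $v:\R^n\to\R^d$ \emph{admissible} if it is smooth and globally Lipschitz. Every $f_\Theta$ is admissible.

\subsection{Training of the semi-autonomous neural ODE}\label{sec:training}
Fix $T>0$ and a compact set $K\subset\R^d$. The true field always satisfies the following condition.

\begin{ass}\label{ass1}
The field $f:\R^d\times[0,T]\to\R^d$ is continuous, and Lipschitz in $x$ uniformly in $t$.
\end{ass}

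Let $\z_{z_0}$ solve \eqref{eq:ode}. Given an admissible field $v$, let $\x_{z_0}$ solve $\dot\x=v(\x,t)$ with $\x(0)=z_0$. The sensors start at $z_0^1,\dots,z_0^N\in K$. We write $\z_j$ and $\x_j$ for their true and modelled trajectories, and we set $\rho_0^N=\frac1N\sum_j\delta_{z_0^j}$.

\medskip\noindent\textbf{Data.}
We consider two observation maps, each with values in a Hilbert space.
\begin{itemize}
\item \emph{Labelled data:} $O(x_1,\dots,x_N)=(x_1,\dots,x_N)$, with squared norm $\frac1N\sum_j|x_j|^2$.
\item \emph{Unlabelled data:} $O(x_1,\dots,x_N)=\frac1N\sum_j\delta_{x_j}\in H^{-r}$.
\end{itemize}
We abbreviate $O(\x(t))=O(\x_1(t),\dots,\x_N(t))$, and likewise for $\z$. The data are elements $o_1,\dots,o_M$ of the Hilbert space, recorded at the times $t_l=lT/M$. For $\nu\in(0,1)$, we call them \emph{$\nu$-resolved} if
\begin{equation}\label{eq:resolved}
M\ge\nu^{-p}\qquad\text{and}\qquad\frac1M\sum_{l=1}^M\|o_l-O(\z(t_l))\|^2\le\nu^{p}.
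\end{equation}
The misfit is
\[
J(v)=\frac1M\sum_{l=1}^M\|O(\x(t_l))-o_l\|^2 .
\]
For exact labelled data, this is the first term of \eqref{eq:introloss}. For unlabelled point clouds, it is a squared maximum mean discrepancy \cite{Gretton} with a Mat\'ern kernel.

\medskip\noindent\textbf{Objective.}
Let $\Omega=[-2\nu^{-2},2\nu^{-2}]^n$ and $\partial_\nu=(\partial_{x_1},\dots,\partial_{x_d},\nu^2\partial_t)$. Define
\[
\|v\|_\nu^2=\sum_{|\alpha|\le k}\int_\Omega|\partial_\nu^\alpha v|^2\,dy,
\]
with inner product $\langle\cdot,\cdot\rangle_\nu$. Let $Y_j$ be the Jacobian of the model flow at the $j$-th sensor, so that $\dot Y_j=D_xv(\x_j,t)Y_j$ and $Y_j(0)=I$. We set
\[
\cS(v)=\frac1{NM}\sum_{j,l}\bigl(|Y_j(t_l)|^2+|Y_j(t_l)^{-1}|^2\bigr),\qquad
\cG(v)=\|v\|_\nu^2+\cS(v),\qquad \cL_\lambda=J+\lambda\cG .
\]
Note that $\cG(v)\ge 2d=\cG(0)$. We write $J(\Theta)$ for $J(f_\Theta)$, and similarly for $\cG$ and $\cL_\lambda$.

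\medskip\noindent\textbf{Algorithm.}
Let $Z=\lceil N/\nu\rceil$. The integers $q_1,\dots,q_4$ below depend only on $d$ and are fixed in Section~\ref{sec:proofs}.
\begin{enumerate}
\item Take any width $P\ge Z^{q_4}$. Draw all entries of $A_i^1,A_i^2,B_i$ independently and uniformly from $[-Z^{q_1},Z^{q_1}]$.
\item Complete them to $\Theta^0$ with any outer weights such that $\sum_i|W_i|^2\le1$ and
\[
F_0:=\cL_1(\Theta^0)\le\nu^{-1/2}.
\]
\item Iterate
\begin{equation}\label{eq:gd}
\Theta^{s+1}=\Theta^s-\tau\,\nabla\cL_{\lambda_{s+1}}(\Theta^s),\qquad \tau=\frac{Z^{-q_2}}P,\qquad\lambda_s=(1+Z^{-q_3})^{-s}.
\end{equation}
Stop at the first index $S$ with $\lambda_S\le2\sqrt\nu$.
\end{enumerate}
Then $\lambda_S\ge\sqrt\nu$ and $S\le Z^{q_3}\log(1/\nu)\le Z^{q_3+1}$. The choice $W=0$ is allowed for small $\nu$, and it gives a value of $F_0$ that is bounded independently of $\nu,N,M,P$. The algorithm sees $f$ only through the data.

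\subsection{Main results}
In the three theorems, $N\ge1$ is arbitrary and the probability refers to the inner weights. The good event is the same for all $\nu$-resolved data and all outer weights allowed in step (2).

\begin{theorem}\label{th:qual}
Let Assumption~\ref{ass1} hold, and let $\eps,F>0$. There is $\nu_0>0$, depending only on $\eps,F,d,T,K,f,\sigma$, with the following property. If $\nu\le\nu_0$, the data are labelled and $\nu$-resolved, and $F_0\le F$, then $J(\Theta^S)\le\eps$ with probability at least $1-\nu$.
\end{theorem}

A rate requires more regularity.

\begin{ass}\label{ass2}
The field $f$ is the restriction of a $C^\infty$ field on $\R^n$.
\end{ass}

\begin{theorem}\label{th:rate}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. There are $\gamma,\nu_0\in(0,1)$, depending only on $d,T,K,f,\sigma$, with the following property. If $\nu\le\nu_0$ and the data are labelled and $\nu$-resolved, then, with probability at least $1-\nu$,
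\begin{equation}\label{eq:train}
J(\Theta^S)\le F_0\,\nu^\gamma .
\end{equation}
On the same event, for every probability measure $\rho_0$ on $K$, the trained SA-NODE satisfies
\begin{equation}\label{eq:test}
\frac1T\int_0^T\!\!\int_K|\x_{z_0}(t)-\z_{z_0}(t)|^2\,d\rho_0(z_0)\,dt\le2F_0\,\nu^\gamma+\nu^{-p}\,\Wone(\rho_0,\rho_0^N)^{1/3}.
\end{equation}
\end{theorem}

We now turn to the transport equation and its neural counterpart,
\[
\partial_t\rho+\dv_x(f\rho)=0,\qquad\partial_t\rho_\Theta+\dv_x(f_\Theta\rho_\Theta)=0,\qquad\rho(0)=\rho_\Theta(0)=\rho_0 .
\]
Their solutions are the images of $\rho_0$ under the two flows. For labelled data, \eqref{eq:test} therefore bounds the time average of $\Wone(\rho_{\Theta^S}(t),\rho(t))^2$. The next result needs no labels.

\begin{theorem}\label{th:trans}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. There are $\gamma,\nu_0\in(0,1)$, depending only on $d,T,K,f,\sigma$, with the following property. If $\nu\le\nu_0$ and the data are unlabelled and $\nu$-resolved, then \eqref{eq:train} holds with probability at least $1-\nu$. On the same event, for every probability measure $\rho_0$ on $K$,
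\begin{equation}\label{eq:testU}
\frac1T\int_0^T\|\rho_{\Theta^S}(t)-\rho(t)\|_{H^{-r}}^2\,dt\le2F_0\,\nu^\gamma+\nu^{-p}\,\Wone(\rho_0,\rho_0^N)^{1/3}.
\end{equation}
\end{theorem}

\begin{corollary}[Polynomial complexity]\label{cor:poly}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. Draw the sensors independently from a probability measure $\rho_0$ on $K$, and start from $W=0$. In the labelled case, let the data be exact. In the unlabelled case, let $o_l$ be the empirical measure of $N$ independent samples from $\rho(t_l)$.

There is $C=C(d,T,K,f,\sigma)$ such that, for each $\eps\in(0,\frac12)$, one can choose $\nu,N,M,P$ with
\[
N,\ M,\ P,\ S\le\eps^{-C}
\]
so that the left-hand side of \eqref{eq:test}, respectively \eqref{eq:testU}, is at most $\eps$ with probability at least $1-\eps$.
\end{corollary}

\begin{remark}[Initialization]
Training may start near an arbitrary model. Fix $v_0\in C_c^\infty(\R^n;\R^d)$, unrelated to $f$. Then $\cL_1(v_0)$ is bounded uniformly in $\nu$. For small $\nu$, Lemmas~\ref{lm:features} and~\ref{lm:apriori} provide allowed outer weights with $\|f_{\Theta^0}-v_0\|_{C^k(\Omega)}\le\nu$ and $F_0\le\cL_1(v_0)+1$.
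\end{remark}

\begin{remark}[The time input is needed]\label{rem:auto}
Take $d=2$, identify $\R^2$ with $\mathbb C$, and place one sensor at the origin. Set
\[
\z(t)=t(e^{it}-c),\qquad c=\frac3{T^3}\int_0^Tt^2e^{it}dt .
\]
Then $|c|<1$ and $|\z(t)-\z(t')|\ge(1-|c|)|t-t'|$. Thus $\z$ is a smooth embedded arc, and hence a trajectory of a smooth compactly supported autonomous field.

Since $\int_0^Tt\,\z(t)\,dt=0$, subtracting a constant of size $O(1/M)$ from the positions $\z(t_l)$ gives data with $\sum_lt_lo_l=0$. These data are $\nu$-resolved when $M\ge\nu^{-p}$ and $\nu$ is small. At $v=0$, an autonomous perturbation $h$ moves the trajectory by $t\,h(0)$ to first order, so the first variation of $J$ vanishes. So does that of $\cG$, which is minimal at $0$. Therefore, if $A_i^2$ is frozen at zero, the iteration started from $W=0$ never moves, at any width. Its misfit stays close to $\frac1T\int_0^T|\z|^2dt>0$.
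\end{remark}

\begin{remark}[Scope]
The exponents are far from practical values, and the exponent $\gamma$ given by the proof is exponentially small in $T$. We count gradient steps, and we assume that each gradient is evaluated exactly. The weights move little, as in the lazy regime \cite{COB}. The vector field and its flow can change by order one, however, and the flow is never replaced by its linearization at initialization.
\end{remark}

\section{Proof of main results}\label{sec:proofs}

Let $\Gamma=\{(\z_{z_0}(t),t):z_0\in K,\ t\in[0,T]\}$, which is compact. We fix a comparison field $\bar f\in C_c^\infty(\R^n;\R^d)$, a Lipschitz constant $\bar L$ of $\bar f$ in $x$, and we set
\[
\cE=\max_\Gamma|\bar f-f|^2 .
\]
Under Assumption~\ref{ass2}, and in particular whenever the data are unlabelled, we take for $\bar f$ a cutoff of $f$, so that $\cE=0$. Under Assumption~\ref{ass1} alone, we extend $f$ as a constant in time outside $[0,T]$, multiply it by a fixed cutoff equal to one near $\Gamma$, and mollify. This makes $\cE$ arbitrarily small with one and the same $\bar L$.

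The letter $C$ denotes constants that depend only on $d,T,K,f,\bar f,\sigma$. The letter $q$ denotes integers that depend only on $d$; those with a subscript keep their value. We assume throughout that the data are $\nu$-resolved and that $\nu$ is small in terms of the constants $C$. In particular, a constant can be absorbed into one power of $Z\ge1/\nu$. We put
\[
\Lambda=\nu^{-2k-1},\qquad\text{so that }\nu^{-p}=\Lambda^5 .
\]
For an admissible field $v$, we write
\[
\mu(t)=O(\x(t))-O(\z(t)),\qquad\Phi=\|\mu\|^2,\qquad\Psi_j=|Y_j|^2+|Y_j^{-1}|^2,\qquad\Psi=\frac1N\sum_j\Psi_j,
\]
and $\Upsilon_j=\max_{[0,T]}\Psi_j^{1/2}\ge1$. A dot denotes a time derivative. A prime on these quantities denotes the derivative at $\epsilon=0$ along a smooth family $v_\epsilon$ of admissible fields with $v_0=v$. For the family $v+\epsilon h$, we also write $dJ(v)[h]$ for $J'$.

\subsection{A priori bounds}

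\begin{lemma}\label{lm:apriori}
Let $v$ be admissible, with $\cG(v)\le2/\nu$.
\begin{enumerate}
\item[(i)] We have $\|v\|_{C^3(\Omega)}\le\Lambda$. For $z_0\in K$ and $t\le T$, we have $|\x_{z_0}(t)|\le1/\nu$ and
\begin{equation}\label{eq:sqrt}
\int_0^t\bigl(|v|+|D_xv|\bigr)(\x_{z_0}(t_1),t_1)\,dt_1\le C\sqrt t\,\|v\|_\nu .
\end{equation}
\item[(ii)] We have $\frac1N\sum_j\Upsilon_j^2\le\Lambda^2$.
\item[(iii)] There is $q_0$ such that, for every smooth family with $v'=h_1$ and $v''=h_2$,
\begin{gather*}
|J'|+|\cS'|\le Z^{q_0}\|h_1\|_{C^1(\Omega)},\qquad|J'|+|\cG'|\le Z^{q_0}\|h_1\|_{C^k(\Omega)},\\
|J''|+|\cG''|\le Z^{q_0}\bigl(\|h_1\|^2_{C^k(\Omega)}+\|h_2\|_{C^k(\Omega)}\bigr).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Sobolev embeddings hold with uniform constants on cubes of side at least one. Since $k>n/2+3$, we get $\|v\|_{C^3(\Omega)}\le C\nu^{-2k}\|v\|_\nu\le\Lambda$. The embedding in the variable $x$ alone, followed by the Cauchy--Schwarz inequality in $t$, gives \eqref{eq:sqrt} as long as the trajectory stays in $\Omega$. During that time $|\x_{z_0}|\le C\nu^{-1/2}\le1/\nu$, so the trajectory never leaves $\Omega$.

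(ii) We have $|\dot\Psi_j|\le C\Lambda\Psi_j$ and $M\ge\Lambda$. Hence $\Psi_j\le C\Psi_j(t_l)$ on $[t_{l-1},t_l]$, and
\[
\Upsilon_j^2\le\frac1T\int_0^T\Psi_j\,dt+\int_0^T|\dot\Psi_j|\,dt\le\frac{C\Lambda}M\sum_l\Psi_j(t_l).
\]
The average over $j$ is at most $C\Lambda\,\cS(v)\le\Lambda^2$.

(iii) We omit the index $j$. The variations vanish at $t=0$ and solve
\begin{align*}
\dot\x'&=D_xv\,\x'+h_1,\\
\dot\x''&=D_xv\,\x''+D_x^2v[\x',\x']+2D_xh_1\,\x'+h_2,\\
\dot Y'&=D_xv\,Y'+(D_x^2v[\x']+D_xh_1)Y,\\
\dot Y''&=D_xv\,Y''+2(D_x^2v[\x']+D_xh_1)Y'\\
&\qquad+\bigl(D_x^3v[\x',\x']+D_x^2v[\x'']+2D_x^2h_1[\x']+D_xh_2\bigr)Y .
\end{align*}
These linear equations share the resolvent $Y(t)Y(t_1)^{-1}$. By (ii), its norm is at most $\Upsilon_j^2\le N\Lambda^2\le Z^q$. Applying Duhamel's formula to them in order, and using (i), we obtain
\[
|\x'|+|Y'|\le Z^q\|h_1\|_{C^1(\Omega)},\qquad|\x''|+|Y''|\le Z^q\bigl(\|h_1\|_{C^2(\Omega)}^2+\|h_2\|_{C^1(\Omega)}\bigr).
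\]
The same bounds hold for the variations of $Y^{-1}$, since $(Y^{-1})'=-Y^{-1}Y'Y^{-1}$. For both observation maps,
\[
\|\mu'\|\le C\max_j|\x_j'|,\qquad\|\mu''\|\le C\max_j(|\x_j'|^2+|\x_j''|),\qquad J\le C\Lambda^2 .
\]
This gives the bounds for $J$ and $\cS$. For the quadratic term $\|v\|_\nu^2$, use $\|h\|_\nu\le C|\Omega|^{1/2}\|h\|_{C^k(\Omega)}$.
\end{proof}

\subsection{A descent direction}
For labelled data, let $\beta=2\bar L+2$. For unlabelled data, let $\beta\ge2\bar L+2$ be such that, in addition,
\begin{equation}\label{eq:beta}
2\,\langle\varphi,\bar f(\cdot,t)\cdot\nabla\varphi\rangle_{H^r}\le(\beta-1)\|\varphi\|_{H^r}^2\qquad\text{for all }\varphi\in H^{r+1}(\R^d)\text{ and all }t.
\end{equation}
Such a $\beta$ exists. Indeed, $r$ is an integer, so the inner product is a positive combination of the terms $\int\partial^\alpha\varphi\,\partial^\alpha(\bar f\cdot\nabla\varphi)$ with $|\alpha|\le r$. After expanding by Leibniz' rule, the only terms that may contain $r+1$ derivatives of $\varphi$ are $\int\partial^\alpha\varphi\,\bar f\cdot\nabla\partial^\alpha\varphi=-\frac12\int\dv_x\bar f\,|\partial^\alpha\varphi|^2$.

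Put $c_0=e^{-\beta T}$. Fix three smooth nonnegative functions:
\begin{itemize}
\item a nondecreasing $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$;
\item a compactly supported $\chi$ with $\chi(t)=e^{-\beta t}$ on $[0,T]$;
\item a cutoff $\zeta\le1$ on $\R^d$, supported in $\{|x|<1\}$ and equal to $1$ on $\{|x|\le\frac12\}$.
\end{itemize}
Define
\begin{equation}\label{eq:A}
\eta(t)=\vartheta(t/\nu)\chi(t),\qquad c(x,t)=\zeta(\nu^2x)\eta(t),\qquad\cA u=\partial_t(cu)+\eta\,(D_xu\,\bar f-D_x\bar f\,u).
\end{equation}
The coefficients of $\cA$ are supported in $\Omega_0=[-\nu^{-2},\nu^{-2}]^n$. We have $\eta(0)=0$, and $0\le\eta\le1$ on $[0,T]$.

\begin{lemma}[Descent]\label{lm:descent}
Let $v$ be admissible, with $\cG(v)\le1/\nu$. Set $u=\bar f-v$ and $h=\cA u$. Then
\[
dJ(v)[h]\le-c_0J(v)+C\nu\,\cG(v)+\cE,\qquad d\cS(v)[h]\le C .
\]
Moreover,
\begin{equation}\label{eq:quad}
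\Bigl|J(v)-\frac1T\int_0^T\Phi\,dt\Bigr|\le\nu .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1} (Variation of the flow). By Lemma~\ref{lm:apriori}(i), we have $c=\eta$ near the model trajectories. Since $\bar f=u+v$, we have there $h=\partial_t(\eta u)+\eta(D_xu\,v-D_xv\,u)$. Therefore
\[
\frac d{dt}\bigl[\eta\,u(\x,t)\bigr]=\partial_t(\eta u)+\eta\,D_xu\,v=D_xv\,(\eta u)+h .
\]
This is the equation for $\x'$, and $\eta(0)=0$. Thus $\x'=\eta\,u(\x,t)$. The identity also holds for nearby initial states, and differentiating it in $z_0$ gives $Y'=\eta\,D_xu\,Y$. In other words,
\begin{equation}\label{eq:var}
\x_j'=\eta\,\bigl(\bar f(\x_j,t)-\dot\x_j\bigr),\qquad Y_j'=\eta\,\bigl(D_x\bar f\,Y_j-\dot Y_j\bigr).
\end{equation}

\medskip\noindent\textbf{Step 2} (Differential inequalities). We claim that, on $[0,T]$,
\begin{equation}\label{eq:diffineq}
\Phi'\le\eta\bigl(-\dot\Phi+(\beta-1)\Phi\bigr)+\cE,\qquad\Psi'\le\eta\bigl(-\dot\Psi+(\beta-1)\Psi\bigr).
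\end{equation}
The second inequality follows from \eqref{eq:var}, from its consequence
\[
(Y_j^{-1})'=\eta\,\Bigl(-Y_j^{-1}D_x\bar f-\frac d{dt}Y_j^{-1}\Bigr),
\]
and from $2\bar L\le\beta-1$.

For the first one, consider labelled data and let $e_j=\x_j-\z_j$. By \eqref{eq:var},
\[
e_j'=\eta\bigl(-\dot e_j+[\bar f(\x_j,t)-\bar f(\z_j,t)]+[\bar f-f](\z_j,t)\bigr).
\]
Hence $(|e_j|^2)'\le\eta\bigl(-\frac d{dt}|e_j|^2+(2\bar L+1)|e_j|^2+\cE\bigr)$, and we average over $j$.

For unlabelled data, $\cE=0$, so that $\frac d{dt}O(\z)=-\dv_x(\bar f\,O(\z))$. By \eqref{eq:var},
\[
\mu'=\eta\Bigl(-\dv_x(\bar f\,O(\x))-\frac d{dt}O(\x)\Bigr)=\eta\bigl(-\dv_x(\bar f\mu)-\dot\mu\bigr).
\]
Let $\varphi=(1-\Delta)^{-r}\mu$. Since $\mu\in H^{1-r}$, we have $\varphi\in H^{r+1}$. Moreover,
\[
\|\varphi\|_{H^r}^2=\Phi,\qquad-\langle\mu,\dv_x(\bar f\mu)\rangle_{H^{-r}}=\langle\varphi,\bar f\cdot\nabla\varphi\rangle_{H^r}.
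\]
The claim now follows from \eqref{eq:beta}.

\medskip\noindent\textbf{Step 3} (Integration in time). On $[0,T]$,
\[
\dot\eta+(\beta-1)\eta=\nu^{-1}\dot\vartheta(t/\nu)e^{-\beta t}-\eta .
\]
The first term on the right is nonnegative, is supported in $[0,\nu]$, and has integral at most one. Also $\eta\ge c_0$ on $[\nu,T]$. For any nonnegative $w\in C^1([0,T])$, an integration by parts therefore gives
\[
\int_0^T\eta\bigl(-\dot w+(\beta-1)w\bigr)dt\le-c_0\int_0^Tw\,dt+2\max_{[0,\nu]}w,
\]
where we discarded the boundary term $-\eta(T)w(T)\le0$. By \eqref{eq:sqrt}, on $[0,\nu]$ we have
\[
\Phi\le C\max_j|\x_j-\z_j|^2\le C\nu\,\cG(v),\qquad\Psi\le2d\exp\bigl(C\sqrt\nu\,\|v\|_\nu\bigr)\le C .
\]
Together with \eqref{eq:diffineq}, this yields
\begin{equation}\label{eq:cont}
\frac1T\int_0^T\Phi'\,dt\le-\frac{c_0}T\int_0^T\Phi\,dt+C\nu\,\cG(v)+\cE,\qquad\frac1T\int_0^T\Psi'\,dt\le C .
\end{equation}

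\medskip\noindent\textbf{Step 4} (Sampling). Lemma~\ref{lm:apriori}(i) and the formulas of Step 1 give
\[
\|\mu\|+\|\dot\mu\|+\|\mu'\|\le C\Lambda,\qquad\|\dot\mu'\|\le C\Lambda^2,\qquad|\dot\Psi_j'|\le C\Lambda^2\Psi_j .
\]
With Lemma~\ref{lm:apriori}(ii), it follows that $\Phi$, $\Phi'$ and $\Psi'$ are $C\Lambda^4$-Lipschitz on $[0,T]$. Since $M\ge\Lambda^5$, their means over $[0,T]$ and over $\{t_l\}$ differ by at most $C/\Lambda$. By \eqref{eq:resolved} and the Cauchy--Schwarz inequality, replacing $O(\z(t_l))$ by $o_l$ changes the discrete means of $\Phi$ and $\Phi'$ by at most $C\Lambda\cdot\Lambda^{-5/2}$. As $C/\Lambda\le\nu$, we obtain \eqref{eq:quad}, and the other two assertions follow from \eqref{eq:cont}.
\end{proof}

\subsection{The cost of the descent direction}
The operator $\cA$ contains the coefficient $\partial_tc$, which is of size $1/\nu$. The next estimate is uniform in $\nu$ because the large part of this coefficient has a favorable sign.

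\begin{lemma}\label{lm:energy}
Every smooth $u:\R^n\to\R^d$ satisfies
\[
\langle\cA u,u\rangle_\nu\ge-C\sum_{|\alpha|\le k}\int_{\Omega_0}|\partial_\nu^\alpha u|^2dy .
\]
\end{lemma}

\begin{proof}
Write $u_\alpha=\partial_\nu^\alpha u$. Let $\alpha_t$ be the time component of $\alpha$, and let $\mathbf e$ be the unit multi-index in time. Each space derivative of $c$ produces a factor $O(\nu^2)$, and each application of $\nu^2\partial_t$ produces a factor $O(\nu)$. Hence
\[
|\partial_\nu^\alpha c|\le C\nu^2\qquad\text{for }|\alpha|\le k+1,\ \alpha\notin\{0,\mathbf e\}.
\]
Similarly, the $\partial_\nu$-derivatives of $\eta\bar f$ and $\eta D_x\bar f$ up to order $k$ are bounded by $C$. We apply Leibniz' rule, writing $\partial_\nu^\alpha\partial_t=\nu^{-2}\partial_\nu^{\alpha+\mathbf e}$. For $|\alpha|\le k$, this gives
\[
\partial_\nu^\alpha\cA u=c\,\partial_tu_\alpha+(\alpha_t+1)(\partial_tc)\,u_\alpha+\eta\,D_xu_\alpha\,\bar f+R_\alpha,
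\qquad|R_\alpha|\le C\,\mathbf 1_{\Omega_0}\sum_{|\tilde\alpha|\le k}|u_{\tilde\alpha}| .
\]
Multiplying by $u_\alpha$ and integrating by parts, we find
\[
\int\partial_\nu^\alpha\cA u\cdot u_\alpha=\int\Bigl[\bigl(\alpha_t+\tfrac12\bigr)\partial_tc-\tfrac12\eta\dv_x\bar f\Bigr]|u_\alpha|^2+\int R_\alpha\cdot u_\alpha .
\]
Finally, $\partial_tc\ge-\max|\dot\chi|$, because $\dot\vartheta\ge0$ and $\chi\ge0$. Summing over $\alpha$ proves the lemma.
\end{proof}

The direction $h$ involves one more derivative than $v$. We smooth it in a way that preserves Lemma~\ref{lm:energy}. The resulting statement is the core of the paper, and it does not refer to a network.

\begin{proposition}\label{prop:key}
There is $q_5$ with the following property. For every admissible $v$ with $\cG(v)\le1/\nu$, there is $\tilde h\in C_c^\infty(\R^n;\R^d)$ such that
\begin{equation}\label{eq:fourier}
|\hat{\tilde h}(\xi)|\le Z^{q_5}\langle\xi\rangle^{-k-n-2}
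\end{equation}
and
\begin{equation}\label{eq:key}
dJ(v)[\tilde h]\le-c_0J(v)+C\nu\,\cG(v)+\cE,\qquad d\cG(v)[\tilde h]\le C\,\cG(v).
\end{equation}
\end{proposition}

\begin{proof}
Let $\cM$ be the convolution with a standard even mollifier supported in the ball of radius $\kappa<1$. With $u$ and $h$ as in Lemma~\ref{lm:descent}, set $\tilde h=\cM\cA\cM u$. The coefficients of $\cA$ have $C^2$ norm at most $C\nu^{-3}$, and $\|u\|_{C^3(\Omega)}\le2\Lambda$. Therefore
\[
\|\tilde h-h\|_{C^1}\le\|\cA(\cM u-u)\|_{C^1}+\|\cM h-h\|_{C^1}\le C\kappa\nu^{-3}\Lambda .
\]
Choose $\kappa=Z^{-q}$ so that the right-hand side is at most $Z^{-q_0-1}$. By Lemma~\ref{lm:apriori}(iii), replacing $h$ by $\tilde h$ changes $dJ$ and $d\cS$ by at most $\nu$. Lemma~\ref{lm:descent} then gives the first inequality in \eqref{eq:key}, as well as $d\cS(v)[\tilde h]\le C$.

The operator $\cM$ is symmetric and commutes with derivatives, and $\cA\cM u$ is supported in $\Omega_0$. Since $v=\bar f-u$, we get
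\[
\langle\tilde h,v\rangle_\nu=\langle\cA\cM u,\cM\bar f\rangle_\nu-\langle\cA\cM u,\cM u\rangle_\nu .
\]
By Lemma~\ref{lm:energy} and Young's convolution inequality, $-\langle\cA\cM u,\cM u\rangle_\nu\le C\|u\|_\nu^2$. In the first term, we move all the derivatives $\partial_\nu^\alpha$ onto $\cM\bar f$, and then we integrate by parts once more in $\cA$. By the form of \eqref{eq:A}, no derivative falls on $\eta$. This term is thus at most $C\|u\|_{L^2(\Omega)}\|\bar f\|_{H^{2k+1}}$. As $\|u\|_\nu\le\|v\|_\nu+C$, we conclude that $\langle\tilde h,v\rangle_\nu\le C\cG(v)$. This proves the second inequality in \eqref{eq:key}.

Finally, $\tilde h$ is supported in $\Omega$, and its derivatives of order $m\le k+n+2$ are bounded by $C\kappa^{-m}\nu^{-1}\Lambda$. This implies \eqref{eq:fourier}.
\end{proof}

\subsection{Realization by the network}
For $\theta=(a,b)\in\R^n\times\R$, let $\phi_\theta(y)=\sigma(a\cdot y+b)$. The $m$-th component of $f_\Theta$ is $\sum_iW_{im}\phi_{\theta_{im}}$, where $\theta_{im}$ collects the $m$-th rows of $A_i^1$, $A_i^2$ and $B_i$. Put $R=Z^{q_1}$. For $\theta\in[-R-2,R+2]^{d+2}$,
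\begin{equation}\label{eq:phi}
\|\phi_\theta\|_{C^k(\Omega)}+\|\nabla_\theta\phi_\theta\|_{C^k(\Omega)}+\|\nabla^2_\theta\phi_\theta\|_{C^k(\Omega)}\le CR^k\nu^{-4}.
\end{equation}

Divide $[-R,R]^{d+2}$ into $n_c=(2R/\varrho)^{d+2}$ cubic cells of side $\varrho=Z^{-q_6}$. We say that the initial inner weights $\theta_{im}^0$ are \emph{well spread} if, for each $m$, every cell contains at least $P/(2n_c)$ of the points $\theta_{1m}^0,\dots,\theta_{Pm}^0$. By Chebyshev's inequality and a union bound, this fails with probability at most
\begin{equation}\label{eq:prob}
4d\,n_c^2/P .
\end{equation}

\begin{lemma}\label{lm:features}
One can choose $q_1,q_6,q_7$ so that the following holds. Suppose that the initial inner weights are well spread and that $|\theta_{im}-\theta_{im}^0|\le\varrho$ for all $i,m$. Let $\tilde h\in C_c^\infty(\R^n;\R^d)$ satisfy \eqref{eq:fourier}. Then there is $U\in\R^{P\times d}$ such that the field $h_U$ with components $\sum_iU_{im}\phi_{\theta_{im}}$ satisfies
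\[
\|h_U-\tilde h\|_{C^k(\Omega)}\le Z^{-q_0-1},\qquad|U|\le Z^{q_7}/\sqrt P .
\]
\end{lemma}

\begin{proof}
We treat one component, still denoted by $\tilde h$, and we drop the index $m$. The function $\psi=\sigma(\cdot+1)-2\sigma+\sigma(\cdot-1)$ is the convolution of $\sigma''$ with a hat function. It is a Schwartz function, and $\hat\psi(\omega)\ne0$ for some $\omega\ne0$. We have
\[
\int\psi(a\cdot y+b)e^{-i\omega b}\,db=\hat\psi(\omega)e^{i\omega a\cdot y}.
\]
Fourier inversion therefore gives
\[
\tilde h(y)=\iint w(a,b)\,\psi(a\cdot y+b)\,db\,da,\qquad w(a,b)=\operatorname{Re}\frac{|\omega|^n\,\hat{\tilde h}(\omega a)\,e^{-i\omega b}}{(2\pi)^n\,\hat\psi(\omega)} .
\]

Let $w_R$ equal $w$ on $\{|a|\le\sqrt R,\ |b|\le R-1\}$ and zero elsewhere. Take $q_1$ so large that $|y|\le\sqrt R/4$ on $\Omega$. By \eqref{eq:fourier}, the region $|a|>\sqrt R$ contributes at most $CZ^{q_5}R^{-1/2}$ in $C^k(\Omega)$. In the rest of the discarded region we have $|a\cdot y+b|\ge R/2$, and the decay of $\psi$ gives the same bound. Fix $q_1$ so that this error is at most $Z^{-q_0-2}$. The truncated integral equals $\int V(\theta)\phi_\theta\,d\theta$, where
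\[
V(a,b)=w_R(a,b-1)-2w_R(a,b)+w_R(a,b+1).
\]
The function $V$ is supported in $[-R,R]^{d+2}$, and $|V|\le CZ^{q_5}$.

For each cell $Q$, share the number $\int_QV$ equally among the indices $i$ with $\theta_i^0\in Q$. This defines $U_i$, and $|U_i|\le CZ^{q_5}R^{d+2}/P$, which gives the bound on $|U|$. By \eqref{eq:phi},
\[
\Bigl\|\sum_iU_i\phi_{\theta_i}-\int V\phi_\theta\,d\theta\Bigr\|_{C^k(\Omega)}\le CZ^{q_5}R^{d+2+k}\nu^{-4}\varrho .
\]
This is at most $Z^{-q_0-2}$ when $q_6$ is large enough. Adding the errors over all components completes the proof.
\end{proof}

\subsection{Convergence of gradient descent}

\begin{proposition}\label{prop:gd}
One can choose $q_2,q_3,q_4$ so that, with probability at least $1-\nu$,
\[
J(\Theta^S)\le\cE/c_0+F_0\,\nu^\gamma .
\]
Here $\gamma\in(0,1)$ depends only on $d,T,K,f,\bar f,\sigma$.
\end{proposition}

\begin{proof}
We take $q_4\ge2q_7$ so large that \eqref{eq:prob} is at most $\nu$, and we assume that the inner weights are well spread. One more condition on $q_4$ appears in Step 3.

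\medskip\noindent\textbf{Step 1} (A gradient inequality). Let $\lambda\in[\nu,1]$, and suppose that
\begin{equation}\label{eq:good}
|\Theta-\Theta^0|\le\varrho,\qquad\cG(\Theta)\le1/\nu .
\end{equation}
Apply Proposition~\ref{prop:key} to $v=f_\Theta$, and then apply Lemma~\ref{lm:features} to $\tilde h$. Changing the outer weights in the direction $U$ changes the field in the direction $h_U$. By Lemma~\ref{lm:apriori}(iii) and \eqref{eq:key},
\[
\nabla_W\cL_\lambda\cdot U=d\cL_\lambda(v)[h_U]\le d\cL_\lambda(v)[\tilde h]+\nu\le-c_0J+C\lambda\cG+\cE .
\]
On the other hand,
\[
|\nabla_W\cL_\lambda\cdot U|\le\frac{Z^{q_7}}{\sqrt P}|\nabla\cL_\lambda|\le\nu+\frac{Z^{2q_7+1}}P|\nabla\cL_\lambda|^2 .
\]
Since $\nu\le\lambda\cG$ and $\cL_\lambda=J+\lambda\cG$, there is a constant $C_*\ge1$ such that
\begin{equation}\label{eq:GI}
\cL_\lambda(\Theta)\le\frac{\cE}{c_0}+C_*\Bigl(\lambda\,\cG(\Theta)+\frac{Z^{2q_7+1}}P|\nabla\cL_\lambda(\Theta)|^2\Bigr).
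\end{equation}

\medskip\noindent\textbf{Step 2} (One step). The functions $J$ and $\cG$ are smooth in $\Theta$. Let
\[
\mathcal U=\{\Theta:|\Theta-\Theta^0|\le2,\ \cG(\Theta)\le2/\nu\}.
\]
On $\mathcal U$ we have $|W|\le3$. By \eqref{eq:phi} and the Cauchy--Schwarz inequality, the first and second derivatives of $f_\Theta$ in a unit direction have $C^k(\Omega)$ norm at most $Z^q\sqrt P$. By Lemma~\ref{lm:apriori}(iii), there is $q_8$ such that
\[
|\nabla\cL_\lambda|+|\nabla\cG|\le Z^{q_8}\sqrt P,\qquad\|\nabla^2\cL_\lambda\|_{\mathrm{op}}\le Z^{q_8}P\qquad\text{on }\mathcal U .
\]
Set $q_2=2q_8+1$, and let $\Theta$ satisfy \eqref{eq:good}. The segment from $\Theta$ to $\Theta-\tau\nabla\cL_\lambda(\Theta)$ has length at most $Z^{-q_8-1}/\sqrt P$. As long as it stays in $\mathcal U$, the value of $\cG$ changes along it by at most $1/Z$. By continuity, the whole segment lies in $\mathcal U$. Taylor's formula gives
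\begin{equation}\label{eq:onestep}
\cL_\lambda\bigl(\Theta-\tau\nabla\cL_\lambda(\Theta)\bigr)\le\cL_\lambda(\Theta)-\frac\tau2|\nabla\cL_\lambda(\Theta)|^2 .
\end{equation}

\medskip\noindent\textbf{Step 3} (Iteration). Set $q_3=q_2+2q_7+2$, and write
\[
F_s=\cL_{\lambda_s}(\Theta^s),\qquad G_s=\nabla\cL_{\lambda_{s+1}}(\Theta^s).
\]
We show by induction that $\Theta^s$ satisfies \eqref{eq:good} for all $s\le S$. This is true for $s=0$. Suppose that it holds up to an index $s<S$. Since $\lambda_s-\lambda_{s+1}=Z^{-q_3}\lambda_{s+1}$, the estimate \eqref{eq:onestep} gives
\begin{equation}\label{eq:decrease}
F_s-F_{s+1}\ge Z^{-q_3}\lambda_{s+1}\,\cG(\Theta^s)+\frac\tau2|G_s|^2,
\end{equation}
and the same holds at the earlier indices. In particular $F_{s+1}\le F_0$, so that $\cG(\Theta^{s+1})\le F_0/\lambda_{s+1}\le1/\nu$. Moreover,
\[
|\Theta^{s+1}-\Theta^0|^2\le S\tau^2\sum_{s_1\le s}|G_{s_1}|^2\le2S\tau F_0\le\frac{2Z^{q_3+2}}P .
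\]
This is at most $\varrho^2$ when $q_4\ge q_3+2q_6+3$, which closes the induction.

By the choice of $q_3$, the right-hand side of \eqref{eq:decrease} is at least $Z^{-q_3}$ times the bracket in \eqref{eq:GI}, taken at $\Theta^s$ with $\lambda=\lambda_{s+1}$. Also $\cL_{\lambda_{s+1}}(\Theta^s)\ge F_{s+1}$. Hence
\[
F_s-F_{s+1}\ge\frac{Z^{-q_3}}{C_*}\Bigl(F_{s+1}-\frac\cE{c_0}\Bigr).
\]
Since $1+Z^{-q_3}/C_*\ge(1+Z^{-q_3})^{1/C_*}$, we deduce
\[
J(\Theta^S)\le F_S\le\frac{\cE}{c_0}+F_0\,\lambda_S^{1/C_*}.
\]
Finally, $\lambda_S\le2\sqrt\nu\le\nu^{1/4}$, so we can take $\gamma=1/(4C_*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:qual}}
For labelled data, $c_0=e^{-(2\bar L+2)T}$ does not change as the comparison field is refined. Fix $\bar f$ with $\cE\le c_0\eps/2$. This determines $\gamma$ and the smallness conditions on $\nu$. Decrease $\nu_0$ further so that $F\nu_0^\gamma\le\eps/2$, and apply Proposition~\ref{prop:gd}.\qed

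\subsection{Proof of Theorems~\ref{th:rate} and~\ref{th:trans}}
Now $\cE=0$, so \eqref{eq:train} follows from Proposition~\ref{prop:gd}, for both kinds of data. The trained field $v=f_{\Theta^S}$ satisfies $\cG(v)\le1/\nu$. By \eqref{eq:quad},
\begin{equation}\label{eq:emp}
\frac1T\int_0^T\Phi\,dt\le F_0\nu^\gamma+\nu\le2F_0\nu^\gamma .
\end{equation}
It remains to pass from $\rho_0^N$ to $\rho_0$. Here we use the Jacobian penalty once more.

Let $z_0\in K$ and $j\le N$. Put $\ell=|z_0-z_0^j|$ and $e=\x_{z_0}-\x_j$. By Lemma~\ref{lm:apriori}(i), we have $|\dot e-D_xv(\x_j,t)e|\le C\Lambda|e|^2$. Duhamel's formula gives, for a constant $C_1$,
\[
|e(t)|\le\Upsilon_j\ell+C_1\Lambda\Upsilon_j^2\max_{[0,t]}|e|^2 .
\]
If $8C_1\Lambda\Upsilon_j^3\ell\le1$, a continuity argument shows that $|e|\le2\Upsilon_j\ell$ on $[0,T]$. In any case $|e|\le2\Lambda$. Combining the two bounds,
\[
\max_{[0,T]}|e|\le C\min\{\Lambda,\ \Lambda^2\Upsilon_j^3\ell\}\le C\Lambda^2\,\Upsilon_j\,\ell^{1/3}.
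\]
For the true flow, Gr\"onwall's lemma gives $|\z_{z_0}-\z_j|\le C\ell\le C\ell^{1/3}$.

Let $\pi$ be an optimal coupling of $\rho_0$ and $\rho_0^N$, viewed as a law of the pair $(z_0,j)$. By the inequalities of Cauchy--Schwarz and Jensen, and by Lemma~\ref{lm:apriori}(ii),
\begin{equation}\label{eq:couple}
\int\max_{[0,T]}\bigl(|\x_{z_0}-\x_j|+|\z_{z_0}-\z_j|\bigr)\,d\pi\le C\Lambda^3\,\Wone(\rho_0,\rho_0^N)^{1/3}.
\end{equation}
All trajectories are bounded by $\Lambda$, and $x\mapsto\delta_x\in H^{-r}$ is bounded and Lipschitz. Hence the left-hand side of \eqref{eq:test}, respectively \eqref{eq:testU}, differs from that of \eqref{eq:emp} by at most $C\Lambda$ times the integral in \eqref{eq:couple}. Since $C\Lambda^4\le\nu^{-p}$, both theorems follow.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}
Cover $K$ by $O(\ell^{-d})$ disjoint cubes of side $\ell\le1$. Comparing the masses of the cubes gives $\mathbb E\,\Wone(\rho_0,\rho_0^N)\le C\ell+C(\ell^dN)^{-1/2}$. With $\ell=N^{-1/(d+2)}$, this is at most $CN^{-1/(d+2)}$. Take
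\[
M=\lceil\nu^{-p}\rceil,\qquad N=\lceil\nu^{-(3p+5)(d+2)}\rceil,\qquad P=Z^{q_4}.
\]
By Markov's inequality, $\Wone(\rho_0,\rho_0^N)\le\nu^{3p+3}$ with probability at least $1-\nu$.

Exact labelled data are $\nu$-resolved. In the unlabelled case, $o_l$ and $O(\z(t_l))$ are both averages of $N$ independent bounded elements of $H^{-r}$ with mean $\rho(t_l)$. Thus $\mathbb E\|o_l-O(\z(t_l))\|^2\le C/N$, and \eqref{eq:resolved} holds with probability at least $1-\nu$.

With probability at least $1-3\nu$, the test error is therefore at most $2F_0\nu^\gamma+\nu\le C\nu^\gamma$. It suffices to let $\nu$ be a small constant times $\eps^{1/\gamma}$. Then $N$, $M$, $P$ and $S\le Z^{q_3+1}$ are bounded by a fixed power of $1/\eps$.\qed

\section{Conclusions and future works}\label{sec:concl}
We have shown that wide SA-NODEs with a smooth activation can be trained by gradient descent, from accurate and densely sampled data, when a Sobolev and Jacobian penalty is annealed. For smooth dynamics, the width, the amount of data and the number of steps are polynomial in the inverse accuracy, both for sensor trajectories and for unlabelled snapshots. Apart from regularity, the descent argument uses one property of the discrepancy: it grows at most exponentially under the true dynamics. The stability estimate behind the approximation theory thus also controls the optimization.

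Several questions remain open. Our regularizer excludes the ReLU activation, and we do not know whether ordinary weight decay, or the Lipschitz penalty used in \cite{LLLZ}, can replace it. The error is controlled in mean square, whereas the approximation theorems of \cite{LLLZ} are uniform in time. The degree of our polynomial bounds grows quickly with $d$ and $T$, and no matching lower bound is proved here. Finally, it would be valuable to treat sparse observation times and noise of fixed size.

\end{document}
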